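\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mdframed,enumitem,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tnorm}[1]{\left\|#1\right\|_{\T}}

\title{Weak to Strong Prediction from Sums:\\ A Uniform Sum Lemma for Functions of Arbitrary Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{sum lemma} is the analogue of Yao's XOR lemma for a function $f$ with values in the integers or in a prime field. It converts a weak predictor, which computes $f(x_1)+\dots+f(x_t)$ on independent inputs with advantage $\alpha$, into a strong predictor, which computes $f$ with error at most $\delta$. Such lemmas were proved by Li and Vasudevan (2025) and by Shimizu and Yasunaga (2026). Both reductions are non-uniform, and in both the number of summands depends on the range of $f$. We remove the two restrictions simultaneously. For any constant $\gamma>0$ and $t=O(1/(\delta\alpha^{4+\gamma}))$, we give a polynomial time decoder which sees no value of $f$ and, with probability $\mathrm{poly}(\alpha)$, outputs a strong predictor up to one additive constant. That constant is provably impossible to recover. \\
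We also give two decoders with the optimal number of summands. Modulo a prime $q$, a uniform decoder needs only $t=O(q^2\log(1/\alpha)/\delta)$, which is tight for $\alpha\le q^{-2}$. Given labeled examples, $t=32/(\delta\alpha^2)$ suffices for every range, which is tight up to the constant over the integers. Our starting point is the Littlewood--Offord argument of Makhija and Saket for learning from label proportions. We extend it from predictors that are themselves sums to arbitrary predictors.
\end{abstract}

\section{Introduction}

In hardness amplification, one starts with a function $f$ that is mildly hard to compute on inputs from a distribution $D$, and combines several copies of it into a function that is very hard. When $f$ is Boolean, the standard way to combine them is parity, and the resulting statement is Yao's XOR lemma~\cite{Yao,Levin}. When $f$ is integer-valued, the natural choice is the sum
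\[
f^{+t}(x_1,\dots,x_t):=f(x_1)+\dots+f(x_t).
\]
The sum is often an instance of the original problem. For example, the independence number and the maximum cut are additive over disjoint unions of graphs. A \emph{sum lemma} is a reduction which turns a \emph{weak} predictor for $f^{+t}$, correct on a small fraction of the tuples, into a \emph{strong} predictor for $f$, correct on almost all inputs.

Li and Vasudevan~\cite{LV} proved a sum lemma for functions into $\{0,\dots,M-1\}$, and Shimizu and Yasunaga~\cite{SY} proved one for functions into a prime field. Both are statements about circuits. They show that a strong predictor exists, but do not construct it from the weak predictor alone. In both, the number of summands also depends on the size of the range. For the XOR lemma, removing non-uniformity was the subject of a line of work~\cite{Trevisan,IJK} that culminated in the theorem of Impagliazzo, Jaiswal, Kabanets and Wigderson~\cite{IJKW}. The corresponding question for sums has, to our knowledge, remained open:

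\smallskip
\emph{can a strong predictor be constructed efficiently from a weak predictor of the sum, without advice about $f$ and with a number of summands that does not depend on the range?}
\smallskip

We show that the answer is yes, up to a single additive constant which no reduction can determine. Our decoder outputs a list of $\mathrm{poly}(1/\alpha)$ circuits, where $\alpha$ is the advantage of the weak predictor. One of them computes $f(x)-f(x_0)$ on almost all $x$, for a point $x_0$ that comes with the circuit. There is also a quantitative question, which makes sense even for non-uniform reductions:

\smallskip
\emph{how many summands does a sum lemma need?}
\smallskip

For error $\delta$ over the integers, we show that the answer is $\Theta(1/(\delta\alpha^2))$ when the reduction may see labeled examples. Modulo a prime $q$, with $\alpha\le q^{-2}$, it is $\Theta(q^2\log(1/\alpha)/\delta)$, with or without labeled examples.

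Our approach comes from learning with aggregate labels. Makhija and Saket~\cite{MS} showed that a classifier which predicts the total label of a random union of bags with probability $\alpha$ must be correct on almost every individual bag. Their reason is that a random subset sum of many non-zero errors rarely vanishes. In their setting the prediction on a union is by definition the sum of the predictions on its parts. In a sum lemma the weak predictor is an arbitrary function of the tuple, and our main task is to extract such additive structure from it.

\subsection{Previous Related Work}

{\bf XOR Lemmas.} Impagliazzo~\cite{Imp} derived the XOR lemma from his hard-core lemma, which Klivans and Servedio~\cite{KS} connected to boosting. Trevisan~\cite{Trevisan} studied the advice needed by the reduction as a question of approximate list decoding. The uniform XOR lemmas of \cite{IJK,IJKW} combine a direct product theorem with the Goldreich--Levin algorithm~\cite{GL}.

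\smallskip\noindent
{\bf Sum Lemmas.} The proof in \cite{LV} uses a hard-core lemma for relations, and that work also treats approximation of real-valued functions. The proof in \cite{SY} uses a pseudoentropy characterization of unpredictability~\cite{VZ}, and bounds the success probability modulo $q$ by $(1+\eps)/q$. Goldenberg and Karthik~\cite{GK} amplify the hardness of optimization problems when the algorithm returns a solution, and not only its value.

\smallskip\noindent
{\bf Decoding Linear Functions.} The extension of Goldreich--Levin to larger fields~\cite{GRS} queries linear combinations with arbitrary coefficients, whereas a sum offers only the coefficients $0$ and $1$. Amireddy et al.~\cite{ABPSS} locally list-correct linear functions on $\{0,1\}^n$ over any abelian group, provided the agreement exceeds $1/2$. Jeronimo~\cite{Jer} decodes direct sum codes over constant-size fields with algorithms that read the entire received word.

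\subsection{Problem Definition and Our Results}

Let $D$ be a distribution on a finite set $\X$ of strings, and let $f:\X\to R$. We consider two settings.
\begin{itemize}[noitemsep,leftmargin=1.5em]
\item \emph{Integer:} $R=\Z$, the values of $f$ lie in $\{0,\dots,M-1\}$ with $M\geq 2$, and $\beta:=0$.
\item \emph{Modular:} $R=\Z_q$ for a prime $q$, $M:=q$, and $\beta:=1/q$.
\end{itemize}
Throughout, $\alpha,\delta\in(0,1/2]$. A function $C:\X^t\to R$ is an \emph{$\alpha$-weak predictor} if
\[
\Pr_{z\sim D^t}[C(z)=f^{+t}(z)]\ge\beta+\alpha .
\]
A function $h:\X\to R$ is a \emph{$\delta$-strong predictor} if $\Pr_{x\sim D}[h(x)\ne f(x)]\le\delta$. We take $C$ to be deterministic, since fixing the coins of a randomized predictor at random retains advantage $\alpha/2$ with probability at least $\alpha/2$. In the integer setting we may assume $0\le C\le tM$.

A \emph{decoder} is a randomized algorithm which is given $t,\alpha,\delta,M$ and unlabeled samples from $D$, and which outputs a deterministic circuit. The decoder and the circuit have oracle access to $C$. The decoder is \emph{efficient} if it runs in time polynomial in $t$, $1/\alpha$, $1/\delta$, $\log M$ and the length of the strings in $\X$. A \emph{decoder with labels} may also draw examples $(x,f(x))$ with $x\sim D$.

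\subsubsection{Our Results}

We first record what no decoder can do. The following is proved in Section~\ref{sec:imposs}.

\begin{theorem}[Limits of decoding]\label{thm:imposs}\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)},noitemsep,leftmargin=2.2em]
\item In the integer setting with $t\ge2$, $\alpha\le 1/3$ and $\delta<1/2$, no decoder can guarantee to output a $\delta$-strong predictor with probability greater than $(t-1)/(M-1)$.
\item Let $\delta\le 1/16$. Suppose that $t\le 2^{-10}/(\delta\alpha^2)$ in the integer setting, or that $\alpha\le q^{-2}$ and $t\le 2^{-10}q^2\ln(1/\alpha)/\delta$ in the modular setting. Then the worst-case probability that an efficient decoder with labels outputs a $\delta$-strong predictor tends to $0$ as $|\X|\to\infty$.
\end{enumerate}
\end{theorem}

The functions in the proof of (i) differ by additive constants outside a set of measure $1/t$. Our main result, proved in Section~\ref{sec:uniform}, recovers $f$ up to such a constant.

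\begin{theorem}[Uniform sum lemma]\label{thm:main}
For every $\gamma\in(0,1]$ there are a constant $K_\gamma$ and an efficient decoder such that the following holds in both settings. If $t\ge K_\gamma/(\delta\alpha^{4+\gamma})$ and $C$ is $\alpha$-weak, then with probability at least $\alpha^{K_\gamma}$ the decoder outputs a point $x_0\in\X$ and a circuit $h$ with
\[
\Pr_{x\sim D}\left[h(x)=f(x)-f(x_0)\right]\ge1-\delta .
\]
\end{theorem}

Neither $t$ nor the success probability depends on $M$. Repeating the decoder $O(\alpha^{-K_\gamma})$ times gives a list that contains a good pair $(x_0,h)$ with probability $0.99$. A strong predictor is then specified by $O(\log(1/\alpha))$ bits and the one value $f(x_0)$.

When the modulus is small we obtain a better bound on $t$. It is proved in Section~\ref{sec:phase}.

\begin{theorem}[Uniform sum lemma for a small modulus]\label{thm:mod}
There are an absolute constant $K$ and an efficient decoder for the modular setting such that, if $t\ge Kq^2\ln(1/\alpha)/\delta$ and $C$ is $\alpha$-weak, the decoder outputs a $\delta$-strong predictor with probability at least $(\alpha/t)^K$.
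\end{theorem}

By Theorem~\ref{thm:imposs}, this value of $t$ is optimal up to a constant factor for $\alpha\le q^{-2}$. The case $q=2$ is known, with a better success probability~\cite{IJKW}. Our last result is proved in Section~\ref{sec:labels}.

\begin{theorem}[Optimal sum lemma with labels]\label{thm:labels}
In both settings there is an efficient decoder with labels such that, if $t\ge32/(\delta\alpha^2)$ and $C$ is $\alpha$-weak, it outputs a $\delta$-strong predictor with probability at least $2/3$.
\end{theorem}

In particular, suppose every small circuit errs on more than a $\delta$ fraction of the inputs of an integer-valued $f$. Then, up to a $\mathrm{poly}(t,\log M)$ loss in size, no small circuit computes $f^{+t}$ with probability more than $O(1/\sqrt{\delta t})$. The hidden constant is absolute.

\subsection{Overview of Techniques}

{\bf Decoding One Frequency} (Theorem~\ref{thm:mod}). Work modulo $q$ and write $e(a)=\exp(2\pi\sqrt{-1}\,a)$. For many $\theta\in\Z_q$, the function $e(\theta C/q)$ correlates with the product $\prod_j e(\theta f(x_j)/q)$. We hash the coordinates into logarithmically many groups, sample two fillings of each group, and guess the relative phase of the two fillings. Guessing a few values in order to label a whole cube is the idea behind the Goldreich--Levin algorithm, and cubes obtained by hashing coordinates appear in \cite{ABPSS}. The difficulty here is that a phase cannot be guessed accurately with constant probability. We show that a fourth root of unity is accurate enough, because unbiased rounding errors act as a noise operator. The result is a circuit that approximates $\theta f/q$ modulo $1$, up to a shift. When $q$ is small this determines $f$.

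\smallskip\noindent
{\bf Uniform Sum Lemma} (Theorem~\ref{thm:main}). When $q$ is large, one frequency reveals only a few bits of $f(x)$, and we cannot afford to guess correctly for enough frequencies to reveal them all. We instead use a constant number of frequencies as \emph{checksums}. The difference of two answers of $C$ is a linear equation in values of $f$, which is usually false. The checksums discard the false equations, and we solve the remaining ones. The argument of \cite{MS} now applies: a solution with many wrong coordinates would need their random subset sums to cancel too often.

\smallskip\noindent
{\bf Optimal Sum Lemma with Labels} (Theorem~\ref{thm:labels}). Suppose our current hypothesis has large error. Replace a random half of the true summands by its predictions. By the same anti-concentration argument, no function of the inputs predicts the modified sum. A hybrid argument then extracts from $C$ a rule that agrees more often with $f$ than with the hypothesis, and such rules can be boosted.

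\section{Preliminaries}

Let $\T=\mathbb{R}/\Z$, and let $\tnorm{a}$ be the distance from $a$ to the nearest integer, so that $|e(a)-1|\ge4\tnorm a$. For a function $G$ on a probability space, $\|G\|^2=\E|G|^2$ and $\Var G=\|G\|^2-|\E G|^2$. Algorithms may toss coins of rational bias. Numerical precision is treated in Appendix~\ref{app:prec}.

\begin{lemma}[Littlewood--Offord bound, cf.\ \cite{Erdos,Halasz}]\label{lem:LO}
Let $a\in R^n$ have $N\ge1$ non-zero coordinates, and let $\omega$ be uniform in $\{0,1\}^n$. Then $\Pr[\langle a,\omega\rangle=c]\le\beta+1/\sqrt N$ for every $c\in R$.
\end{lemma}

Appendix~\ref{app:LO} contains the standard proof.

\begin{lemma}[Efron--Stein decomposition, see Section 8.3 of \cite{OD}]\label{lem:ES}
Every $G:\X^t\to\mathbb{C}$ is a sum of functions $G_S$, $S\subseteq[t]$, which are orthogonal under $D^t$ and satisfy $\E[G\mid z_J]=\sum_{S\subseteq J}G_S$ for all $J\subseteq[t]$.
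\end{lemma}

We use two consequences. If $z,z'\sim D^t$ agree on $J$ and are independent elsewhere, then
\begin{equation}\label{eq:corr}
\E\big[G(z)\overline{G(z')}\big]=\sum_{S\subseteq J}\|G_S\|^2 .
\end{equation}
A uniformly random $s$-subset $I\subseteq[t]$ contains a given non-empty set with probability at most $s/t$, so
\begin{equation}\label{eq:sampler}
\E_I\big\|\E[G\mid z_I]-\E G\big\|^2\le\frac st\Var G .
\end{equation}

\begin{lemma}\label{lem:freq}
In the modular setting, suppose $\Pr[C-f^{+t}=c_0]\ge1/q+\alpha$ for some $c_0\in\Z_q$. Then
\[
\Theta:=\left\{\theta\in\Z_q\setminus\{0\}\ :\ \left|\E\, e\big(\theta(C-f^{+t})/q\big)\right|\ge\alpha/2\right\}
\]
has at least $\alpha q/2$ elements.
\end{lemma}
\begin{proof}
The probability in the hypothesis equals $\frac1q\sum_\theta\E\,e(\theta(C-f^{+t}-c_0)/q)$, which is at most $1/q+|\Theta|/q+\alpha/2$.
\end{proof}

\section{Limits of Decoding}\label{sec:imposs}

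We prove Theorem~\ref{thm:imposs}. In each part $D$ is uniform, and one constant function is a weak predictor for many choices of $f$.

\smallskip\noindent
{\bf The Additive Constant.} Let $\X=[t]$ and $J=\lfloor(M-1)/(t-1)\rfloor$. For $0\le j\le J$, set $f_j(1)=(t-1)(J-j)$ and $f_j(x)=j$ for $x\ne1$. With probability $(1-1/t)^{t-1}>1/3$, exactly one coordinate of a random tuple equals $1$, and then $f_j^{+t}=(t-1)J$. Hence the constant $(t-1)J$ is $\alpha$-weak for every $f_j$. Any two of these functions differ at every point, so a predictor is $\delta$-strong for at most one of them. For some $j$, the decoder therefore succeeds with probability at most $1/(J+1)\le(t-1)/(M-1)$.

\smallskip\noindent
{\bf The Number of Summands.} Let $\X=\{0,1\}^n$ with $n$ large, fix a dyadic rational $p\in[2\delta,4\delta]$, and let $f$ be the indicator of a random subset of density exactly $p$. For every such $f$, the sum $B=f^{+t}$ has distribution $\mathrm{Bin}(t,p)$. We claim that some constant is $\alpha$-weak.

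In the integer setting, Chebyshev's inequality puts $B$ with probability at least $3/4$ in an interval of length $8\sqrt{\delta t}\le1/(4\alpha)$. This interval contains at most $3/(4\alpha)$ integers, which proves the claim.

In the modular setting, suppose that $\Pr[B=y]<1/q+\alpha$ for all $y\in\Z_q$. Then
\[
|\E\,e(B/q)|=\Big|\sum_y\big(1/q+\alpha-\Pr[B=y]\big)e(y/q)\Big|\le q\alpha\le\sqrt\alpha .
\]
Since $p\le1/4$ and $1-u\ge\exp(-2u)$ on $[0,3/4]$, we also have
\[
|\E\,e(B/q)|=\big(1-4p(1-p)\sin^2(\pi/q)\big)^{t/2}\ge\exp(-16\pi^2\delta t/q^2)>\sqrt\alpha ,
\]
a contradiction.

This constant predictor carries no information about $f$, and an efficient decoder sees only $\mathrm{poly}(n)$ labels. Given these labels, $f$ is the indicator of a random subset of the unseen points of density $p+o(1)$. So with probability $1-o(1)$ the output has error at least $p-o(1)>\delta$. \qed

\section{Decoding One Frequency}\label{sec:phase}

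The algorithm $\A_0$ of Figure~\ref{fig:phase} recovers a product function from any bounded function correlated with it.

\begin{figure}[!htb]
\begin{mdframed}\small
\textbf{Input:} $t$, $\rho$, samples from $D$, oracle $F:\X^t\to\mathbb{C}$.\\
\textbf{Steps:}
\begin{enumerate}[noitemsep]
\item Let $k=2\lceil6\ln(t/\rho^2)\rceil$. Independently choose a uniform $i\in[t]$, a uniform map $g:[t]\to[k]$, tuples $z^0,z^1\sim D^t$, and uniform fourth roots of unity $\zeta_1,\dots,\zeta_k$.
\item For $\omega\in\{0,1\}^k$ and $x\in\X$, let $z(\omega,x)$ be the tuple with $x$ in position $i$ and $z_j^{\omega_{g(j)}}$ in each position $j\ne i$.
\item Output the circuit $\psi(x)=\frac1{2\pi}\arg\Psi(x)$, where $\arg 0:=0$ and
\[
\Psi(x)=2^{-k}\sum_{\omega\in\{0,1\}^k}F(z(\omega,x))\prod_{l=1}^k\zeta_l^{\omega_l}.
\]
\end{enumerate}
\end{mdframed}
\caption{Algorithm $\A_0$.}\label{fig:phase}
\end{figure}

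\begin{lemma}\label{lem:phase}
There is an absolute constant $K_0$ such that the following holds. Let $\rho\in(0,1/2]$, $|F|\le1$ and $\phi:\X\to\T$, and suppose $|\E[F\cdot e(-\phi^{+t})]|\ge\rho$. Then with probability at least $(\rho/t)^{K_0}$, the output of $\A_0$ satisfies
\[
\E_{x\sim D}\tnorm{\psi(x)-\phi(x)-c}^2\le\frac{K_0\ln(1/\rho)}t\qquad\text{for some }c\in\T .
\]
The circuit makes $2^k=\mathrm{poly}(t/\rho)$ queries.
\end{lemma}

\begin{proof}
Let $G=F\cdot e(-\phi^{+t})$, so that $\sum_S\|G_S\|^2\le1$ and $\|G_\emptyset\|^2\ge\rho^2$. Define
\[
u_0=e\Big(\sum_{j\ne i}\phi(z^0_j)\Big),\qquad u_l=e\Big(\sum_{j\ne i:\,g(j)=l}\big(\phi(z_j^1)-\phi(z_j^0)\big)\Big)\quad(l\in[k]).
\]
Then
\begin{equation}\label{eq:H}
\Psi(x)=u_0\,e(\phi(x))\,H(x),\qquad\text{where } H(x):=\E_\omega\Big[G(z(\omega,x))\prod_{l=1}^k(u_l\zeta_l)^{\omega_l}\Big].
\end{equation}
Note that $|H|\le1$. We shall show that $H$ is nearly constant with the claimed probability.

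\smallskip\noindent
{\bf A tilted experiment.} For the analysis, choose $i,g,z^0,z^1$ as before, and then choose the $\zeta_l$ independently with $\Pr[\zeta_l=\zeta]=(1+\mathrm{Re}(u_l\zeta))/4$. Write $\E^*$ for expectation in this experiment. Each of these probabilities is at most $1/2$, so the true probability of any event is at least $2^{-k}$ times its tilted probability. The fourth roots of unity satisfy $\sum_\zeta\zeta=\sum_\zeta\zeta^2=0$, which gives
\[
\E^*[u_l\zeta_l\mid i,g,z^0,z^1]=1/2 .
\]

Expand $|H(x)|^2$ as an average over pairs $\omega,\omega'$, and let $T=\{l:\omega_l\ne\omega'_l\}$, a uniform subset of $[k]$. Averaging over the $\zeta_l$ contributes the factor $2^{-|T|}$, whatever $z^0$ and $z^1$ are. The tuples $z(\omega,x)$ and $z(\omega',x)$ are independent in the positions $j\ne i$ with $g(j)\in T$, and they agree elsewhere. By \eqref{eq:corr},
\begin{align*}
\E^*\big[\|H\|^2\mid i,g\big]&=\sum_S\|G_S\|^2\;\E_T\Big[2^{-|T|}\,\mathbf 1\{T\cap g(S\setminus\{i\})=\emptyset\}\Big]\\
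&=(3/4)^k\sum_S\|G_S\|^2\,(2/3)^{|g(S\setminus\{i\})|}.
\end{align*}
The same calculation for $|\E_xH(x)|^2$ has independent points in position $i$, and it gives the terms with $i\notin S$. The terms with $i\in S$ therefore give $\E^*[\Var H\mid i,g]$.

\smallskip\noindent
{\bf Comparing the variance with the norm.} Let $w(d)=\E_g(2/3)^{|g(S)|}$ for a set $S$ of size $d$. Clearly $\frac23w(d-1)\le w(d)\le w(d-1)$. Reveal the values of $g$ on $S$ one at a time. Each of the first $k/2$ values is new with conditional probability at least $1/2$, so
\[
w(d)\le(5/6)^{\min(d,k/2)}\le\max\{\exp(-d/6),\ \rho^2/t\}.
\]
Let $L=12\ln(5/\rho^2)$. Since $d\exp(-d/6)\le5\exp(-d/12)$, we have $d\,w(d)\le\rho^2$ for $L<d\le t$. Put $Z=\sum_S\|G_S\|^2w(|S|)$, and note that $Z\ge\rho^2$. Averaging over $i$ and $g$ gives $\E^*\|H\|^2\ge(3/4)^kZ$ and
\[
\E^*\Var H=(3/4)^k\sum_{S\ne\emptyset}\|G_S\|^2\,\frac{|S|}t\,w(|S|-1)\le(3/4)^k\,\frac3{2t}\,(LZ+\rho^2)\le\frac\eta2\,\E^*\|H\|^2 ,
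\]
where $\eta:=3(L+1)/t$. The random variable $\eta\|H\|^2-\Var H$ is thus at most $\eta$ and has tilted mean at least $\frac\eta2(3/4)^k\rho^2$. It is positive with tilted probability at least $\frac12(3/4)^k\rho^2$. Hence
\begin{equation}\label{eq:flat}
\Var H<\eta\|H\|^2
\end{equation}
holds with true probability at least $\frac12(3/8)^k\rho^2=(\rho/t)^{O(1)}$.

\smallskip\noindent
{\bf From $H$ to the angle.} We show that \eqref{eq:flat} implies the bound of the lemma with right side $\eta/2=O(\ln(1/\rho)/t)$. This is trivial if $\eta>1/2$. Otherwise let $\mu=\E_xH(x)$. Then \eqref{eq:flat} gives $\Var H<2\eta|\mu|^2$, and in particular $\mu\ne0$. Take $c=\frac1{2\pi}\arg(u_0\mu)$. By \eqref{eq:H}, whenever $H(x)\ne0$,
\[
4\tnorm{\psi(x)-\phi(x)-c}\le\left|\frac{H(x)}{|H(x)|}-\frac\mu{|\mu|}\right|\le\frac{2|H(x)-\mu|}{|\mu|}.
\]
The inequality between the outer terms also holds when $H(x)=0$. Squaring and averaging, we obtain $\E_x\tnorm{\psi-\phi-c}^2\le\Var H/(4|\mu|^2)\le\eta/2$.
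\end{proof}

\subsection{Proof of Theorem~\ref{thm:mod}}

Choose $\theta\in\Z_q$ uniformly, and run $\A_0$ with $F=e(\theta C/q)$ and $\rho=\alpha/2$. Choose $c'\in\T$ uniformly among the multiples of $1/(2q)$. Output the circuit that rounds $q(\psi(x)-c')$ to the nearest integer and divides by $\theta$ in $\Z_q$. (If $\theta=0$, output anything.)

By Lemma~\ref{lem:freq}, $\theta\in\Theta$ with probability at least $\alpha/2$. In that case Lemma~\ref{lem:phase} applies with $\phi=\theta f/q$. If its conclusion holds, then $\tnorm{c-c'}\le1/(4q)$ with probability at least $1/(2q)$. As $q\le t$, all three events occur with probability $(\alpha/t)^{O(1)}$. The circuit is then correct at every $x$ with $\tnorm{\psi(x)-\phi(x)-c}<1/(4q)$. By Markov's inequality its error is at most $16q^2K_0\ln(2/\alpha)/t$, which is at most $\delta$ for large enough $K$. \qed

\section{Weak to Strong Prediction without Labels}\label{sec:uniform}

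We work in the modular setting, with $q$ arbitrary, and derive the integer setting at the end. The main step is to reach constant error. Fix $\gamma$ and set
\[
\tau=\frac1{120},\qquad s=\Big\lceil\frac{16}{\tau\alpha^2}\Big\rceil,\qquad m=\Big\lceil\frac{8s}{\tau\alpha^2}\Big\rceil,\qquad\eps=\frac{\alpha^{1+\gamma/3}}{16},\qquad t_0(\alpha)=\big\lceil K_1\alpha^{-4-\gamma}\big\rceil,
\]
where $K_1$ is sufficiently large in terms of $\gamma$. Let $r$ be the least integer such that $2m(8\eps/\alpha)^r\le\tau$. Since $m=O(\alpha^{-4})$ and $8\eps/\alpha=\alpha^{\gamma/3}/2$, we have $r=O(1/\gamma)$. Figure~\ref{fig:core} gives the algorithm $\A_1$.

\begin{figure}[!htb]
\begin{mdframed}\small
\textbf{Input:} $\alpha$, $q$, samples from $D$, oracle $C:\X^t\to\Z_q$ with $t=t_0(\alpha)$.\\
\textbf{Steps:}
\begin{enumerate}[noitemsep]
\item Independently for $l=1,\dots,r$, choose $\theta_l\in\Z_q$ uniformly, and obtain $\psi_l$ by running $\A_0$ with $F=e(\theta_lC/q)$ and $\rho=\alpha/2$.
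\item Choose a uniform $s$-subset $I\subseteq[t]$ and independent $z^0,z^1\sim D^I$. Choose $m$ independent triples $(y,\omega,\omega')$, in which $y\sim D^{[t]\setminus I}$ and the uniform vectors $\omega,\omega'\in\{0,1\}^I$ are independent.
\item Choose $i\in I$ uniformly. Output the circuit $P$ which, on input $x$, replaces $z_i^1$ by $x$, runs {\sf Solve}, and returns coordinate $i$ of the result.
\end{enumerate}
\textbf{Subroutine {\sf Solve}:}
\begin{enumerate}[label=(\alph*),noitemsep]
\item Write $z^\omega=(z_j^{\omega_j})_{j\in I}$. For each triple form the equation $\langle v,\widehat\Delta\rangle=u$ in the unknown $\widehat\Delta\in\Z_q^I$, where $v=\omega-\omega'\in\{-1,0,1\}^I$ and $u=C(z^\omega,y)-C(z^{\omega'},y)$.
\item Keep the equation if, for every $l\in[r]$,
\begin{equation}\label{eq:test}
\Big\|\theta_lu/q-\sum_{j\in I}v_j\big(\psi_l(z^1_j)-\psi_l(z_j^0)\big)\Big\|_\T\le\eps .
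\end{equation}
\item By Gaussian elimination, return a solution of the kept equations, or $0$ if there is none.
\end{enumerate}
\end{mdframed}
\caption{Algorithm $\A_1$.}\label{fig:core}
\end{figure}

\begin{lemma}\label{lem:core}
Let $t=t_0(\alpha)$, and suppose $\Pr[C-f^{+t}=c_0]\ge1/q+\alpha$ for some $c_0$. With probability $\alpha^{O_\gamma(1)}$, the output of $\A_1$ satisfies $\Pr_{x\sim D}[P(x)=f(x)+c]\ge0.9$ for some $c\in\Z_q$.
\end{lemma}

The next three subsections prove this lemma. We first analyze {\sf Solve} on the choices of Step 2, without the replacement in Step 3. Its target is the vector $\Delta$ with $\Delta_j=f(z_j^1)-f(z_j^0)$. The \emph{defect} of an equation is
\[
d=u-\langle v,\Delta\rangle=(C-f^{+t})(z^\omega,y)-(C-f^{+t})(z^{\omega'},y),
\]
and the equation is \emph{true} if $d=0$. The $m$ defects have a common distribution, which does not depend on Step 1.

\subsection{Discarding the false equations}

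Call the outcome of Step 1 \emph{good} if both of the following hold:
\begin{enumerate}[label=(G\arabic*),noitemsep,leftmargin=3em]
\item $\Pr_d\big[d\ne0\text{ and }\tnorm{\theta_ld/q}\le2\eps\text{ for all }l\in[r]\big]\le\tau/m$.
\item For each $l$ there is $c_l\in\T$ with $\E_x\tnorm{\psi_l(x)-\theta_lf(x)/q-c_l}^2\le\nu$, where $\nu:=K_0\ln(2/\alpha)/t$.
\end{enumerate}

\begin{lemma}\label{lem:good}
Step 1 is good with probability $\alpha^{O_\gamma(1)}$.
\end{lemma}
\begin{proof}
Fix $d\ne0$. Multiplication by $d$ permutes $\Z_q\setminus\{0\}$, so at most $4\eps q$ non-zero $\theta$ have $\tnorm{\theta d/q}\le2\eps$. By Lemma~\ref{lem:freq}, these form at most an $8\eps/\alpha$ fraction of $\Theta$. The probability in (G1), averaged over $\Theta^r$, is therefore at most $(8\eps/\alpha)^r\le\tau/(2m)$. So (G1) holds for at least half of the tuples in $\Theta^r$, and Step 1 draws such a tuple with probability at least $\frac12(\alpha/2)^r$. For each such tuple, Lemma~\ref{lem:phase} gives (G2) with probability at least $(\alpha/(2t))^{K_0r}$. Finally, $r=O(1/\gamma)$ and $t\le\alpha^{-O_\gamma(1)}$.
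\end{proof}

\begin{lemma}\label{lem:filter}
Fix a good outcome of Step 1. With probability at least $1-3\tau$ over Step 2, the kept equations are exactly the true ones.
\end{lemma}
\begin{proof}
Let $\xi_l(x)\in(-1/2,1/2]$ represent $\psi_l(x)-\theta_lf(x)/q-c_l$, and let $b_{lj}=\xi_l(z^1_j)-\xi_l(z^0_j)$. The left side of \eqref{eq:test} equals $\|\theta_ld/q-\sum_jv_jb_{lj}\|_\T$.

By (G2), $\E\,b_{lj}^2=2\Var\xi_l\le2\nu$. So except with probability $\tau$, we have $\sum_jb_{lj}^2\le V:=2rs\nu/\tau$ for every $l$. Condition on $I,z^0,z^1$ with this property. The coordinates of each $v$ are independent, have mean zero and lie in $[-1,1]$. By Hoeffding's inequality, the probability that $|\sum_jv_jb_{lj}|>\eps$ for some equation and some $l$ is at most $2mr\exp(-\eps^2/(2V))$. This is at most $\tau$ for large enough $K_1$, because
\[
\frac{\eps^2}{2V}=\frac{\tau\eps^2t}{4rsK_0\ln(2/\alpha)}=\Omega\Big(\frac{K_1\,\alpha^{-\gamma/3}}{r\ln(2/\alpha)}\Big),\qquad\text{while}\qquad \ln\frac{2mr}\tau=O_\gamma\big(\ln(2/\alpha)\big).
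\]
Suppose now that all these sums have absolute value at most $\eps$. Then every true equation is kept. A false equation can be kept only if $\tnorm{\theta_ld/q}\le2\eps$ for all $l$. By (G1) and a union bound, the unconditional probability that some equation has such a defect is at most $\tau$.
\end{proof}

\subsection{The true equations determine most unknowns}

The following lemma is where we use the anti-concentration argument of \cite{MS}.

\begin{lemma}\label{lem:rank}
With probability at least $1-2\tau$ over Step 2, every solution of the true equations differs from $\Delta$ in at most $\tau s$ coordinates.
\end{lemma}
\begin{proof}
Let $G$ be the indicator of the event $C-f^{+t}=c_0$. Given $I,z^0,z^1$, put $p(y)=\E_\omega G(z^\omega,y)$ and $\bar p=\E_y\,p(y)$. For each fixed $\omega$, the tuple $z^\omega$ has distribution $D^I$. Jensen's inequality and \eqref{eq:sampler} thus give $\E(\bar p-\E G)^2\le s/t$. Hence $\bar p\ge1/q+\alpha/2$, except with probability $4s/(t\alpha^2)\le\tau$. Condition on $I,z^0,z^1$ with this property.

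Reveal the triples one at a time. Call $a\in\Z_q^I$ an \emph{obstruction} if it has at least $16/\alpha^2$ non-zero coordinates and $\langle v,a\rangle=0$ for every true equation revealed so far. Suppose an obstruction $a$ exists, and consider the next triple. By Lemma~\ref{lem:LO}, for every $\omega$,
\[
\Pr_{\omega'}\big[\langle a,\omega'\rangle=\langle a,\omega\rangle\big]\le\kappa:=1/q+\alpha/4 .
\]
So the probability that $G(z^\omega,y)=G(z^{\omega'},y)=1$ and $\langle v,a\rangle\ne0$ is at least
\[
\E_y\big[p(y)(p(y)-\kappa)\big]\ge\bar p\,(\bar p-\kappa)\ge\alpha^2/8 .
\]
In that event the new equation is true, and it increases the rank of the true equations. The rank is at most $s$, so the expected number of steps that begin with an obstruction is at most $8s/\alpha^2$. An obstruction that remains at the end was present in all $m$ steps, and this has probability at most $8s/(\alpha^2m)\le\tau$.

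If no obstruction remains and $\widehat\Delta$ solves the true equations, then $\widehat\Delta-\Delta$ has fewer than $16/\alpha^2\le\tau s$ non-zero coordinates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

Fix a good outcome of Step 1. By Lemmas~\ref{lem:filter} and~\ref{lem:rank}, with probability at least $1-5\tau$ the output of {\sf Solve} is wrong in at most a $\tau$ fraction of its coordinates. Since {\sf Solve} does not use $i$, coordinate $i$ is wrong with probability at most $6\tau$. Replacing $z_i^1$ by a fresh $x\sim D$ does not change the joint distribution. Therefore
\[
\Pr\big[P(x)\ne f(x)-f(z_i^0)\big]\le6\tau ,
\]
where the probability is over Steps 2 and 3 and over $x$. By Markov's inequality, with probability at least $1/2$ over Steps 2 and 3 the error over $x$ is at most $12\tau=0.1$. Lemma~\ref{lem:good} completes the proof. \qed

\subsection{Completing the proof of Theorem~\ref{thm:main}}

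To reach error $\delta$, we run $\A_1$ on blocks of coordinates and then take a vote; see Figure~\ref{fig:main}. The vote uses the familiar device of planting the input at a random position of a random tuple, as in \cite{IJKW,HS}.

\begin{figure}[!htb]
\begin{mdframed}\small
\textbf{Input:} $t,\alpha,\delta,q$, samples from $D$, oracle $C$.\\
\textbf{Steps:}
\begin{enumerate}[noitemsep]
\item Let $t'=t_0(\alpha/2)$ and $b=\lfloor t/t'\rfloor$. Fix the last $t-bt'$ inputs of $C$ to samples from $D$, and view the result as a function $C':(\X^b)^{t'}\to\Z_q$.
\item Run $\A_1$ on $C'$, with advantage $\alpha/2$ and distribution $D^b$, to obtain $P:\X^b\to\Z_q$.
\item Choose $x_0\sim D$ and $N=\lceil50\ln(4/\delta)\rceil$ independent pairs $(i,z)$, with $i\in[b]$ uniform and $z\sim D^b$. Let $z^{i\gets x}$ denote $z$ with its $i$th entry replaced by $x$.
\item Output $x_0$ and the circuit $h(x)$ that returns the most frequent of the $N$ values $P(z^{i\gets x})-P(z^{i\gets x_0})$.
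\end{enumerate}
\end{mdframed}
\caption{Algorithm $\A_2$.}\label{fig:main}
\end{figure}

\noindent
{\bf The modular setting.} For large enough $K_\gamma$ we have $b\ge20/\delta$. With probability at least $\alpha/2$, the inputs fixed in Step 1 leave $C$ correct with probability at least $1/q+\alpha/2$. Then Lemma~\ref{lem:core} applies to $C'$ and the function $f^{+b}$, with $c_0$ equal to the sum of $f$ over the fixed inputs. So with probability $\alpha^{O_\gamma(1)}$ there is a $c$ for which the indicator $G$ of the event $P\ne f^{+b}+c$ has mean at most $0.1$. Assume that this is so.

Let $p(x)=\E_{i,z}G(z^{i\gets x})$. Then $\E p\le0.1$. Jensen's inequality and \eqref{eq:sampler}, applied to subsets of size one, give $\Var p\le0.1/b$. Call $x$ \emph{typical} if $p(x)\le0.2$. By Chebyshev's inequality the atypical points have measure at most $10/b\le\delta/2$. In particular, $x_0$ is typical with probability at least $3/4$.

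If $x$ and $x_0$ are typical, each vote equals $f(x)-f(x_0)$ with probability at least $0.6$. By Hoeffding's inequality, $h(x)$ is then wrong with probability at most $\exp(-N/50)\le\delta/4$. So with probability at least $1/2$ over the $N$ pairs, the typical points on which $h$ is wrong have measure at most $\delta/2$, and the total error is at most $\delta$. The overall success probability is $\alpha^{O_\gamma(1)}$, and every step takes polynomial time.

\smallskip\noindent
{\bf The integer setting.} Choose a prime $q>\max(2M,2/\alpha)$ with $O(\log(M/\alpha))$ bits. Random search finds one in polynomial time with probability at least $1/2$. Since $\alpha\ge1/q+\alpha/2$, the function $C\bmod q$ is $(\alpha/2)$-weak for $f\bmod q$. Run $\A_2$ with advantage $\alpha/2$ and lift the values of $h$ to $(-q/2,q/2)$. As $|f(x)-f(x_0)|<q/2$, every correct residue lifts to the correct integer. \qed

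\section{Weak to Strong Prediction with Labels}\label{sec:labels}

Let $\mathcal Y=\{0,\dots,M-1\}\subseteq R$. A \emph{hypothesis} $Q$ assigns to each $x$ a distribution $Q(\cdot\mid x)$ on $\mathcal Y$, and we set $Q(y\mid x)=0$ for $y\notin\mathcal Y$. Its error is $1-\E_xQ(f(x)\mid x)$. A \emph{mixed label} for $x$ equals $f(x)$ with probability $1/2$, and is otherwise drawn from $Q(\cdot\mid x)$.

Algorithm $\A_3$ in Figure~\ref{fig:boost} is a multiplicative weights procedure in the style of \cite{FS,VZ}. Comparing the true summands with random ones of high entropy is also the strategy of \cite{SY}. The mixed labels are the counterpart of the random half of the bags in \cite{MS}, and they make the bound independent of the range.

\begin{figure}[!htb]
\begin{mdframed}\small
\textbf{Input:} $t,\alpha,\delta,M$, labeled examples, oracle $C$.\\
\textbf{Steps:}
\begin{enumerate}[noitemsep]
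\item Let $\lambda=\alpha/t$ and $T=\lceil12\lambda^{-2}\ln M\rceil$. Let $Q_0(\cdot\mid x)$ be uniform on $\mathcal Y$.
\item For $n=0,\dots,T-1$:
\begin{enumerate}[noitemsep]
\item Draw labeled examples $x_1,\dots,x_t$ and a uniform $i\in[t]$. Let $y_j=f(x_j)$ for $j<i$. For $j>i$, let $y_j$ be an independent mixed label for $x_j$ under $Q_n$.
\item Define $A_n(x)=C(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_t)-\sum_{j\ne i}y_j$.
\item Let $Q_{n+1}(y\mid x)$ be proportional to $Q_n(y\mid x)\,(1+\lambda\mathbf 1\{A_n(x)=y\})$.
\end{enumerate}
\item Let $h_n(x)$ be a most likely value of $Q_n(\cdot\mid x)$. Output the $h_n$ with the fewest mistakes on $O(\delta^{-2}\log T)$ fresh labeled examples.
\end{enumerate}
\end{mdframed}
\caption{Algorithm $\A_3$.}\label{fig:boost}
\end{figure}

For each $x$, at most $n$ values have been reweighted in $Q_n(\cdot\mid x)$. So $Q_n$ can be sampled, and $h_n$ evaluated, with $n$ queries to $C$ and in polynomial time.

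\subsection{Analysis for a fixed hypothesis}

\begin{lemma}\label{lem:edge}
Fix $Q=Q_n$ with error at least $\delta/4$. Then, over the choice of $A=A_n$ and $x\sim D$,
\[
\Pr[A(x)=f(x)]-\E\,Q(A(x)\mid x)\ge\lambda .
\]
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_t\sim D$ have independent mixed labels $Y_1,\dots,Y_t$, and for $0\le i\le t$ set
\[
\pi_i=\Pr\Big[C(x_1,\dots,x_t)=\sum_{j\le i}f(x_j)+\sum_{j>i}Y_j\Big].
\]
By assumption $\pi_t\ge\beta+\alpha$. To bound $\pi_0$, write $Y_j=f(x_j)+\omega_ja_j$. Here $\omega$ is uniform in $\{0,1\}^t$, and $a_j=\hat y_j-f(x_j)$ with $\hat y_j\sim Q(\cdot\mid x_j)$. The number $N$ of non-zero $a_j$ has distribution $\mathrm{Bin}(t,p)$ with $p\ge\delta/4$, so $\E[1/(N+1)]\le1/(tp)$.

Condition on all $x_j$ and $\hat y_j$. This fixes the value of $C$. By Lemma~\ref{lem:LO}, the event defining $\pi_0$ has conditional probability at most $\beta+\sqrt{2/(N+1)}$, and this bound is trivially valid for $N=0$ too. By Jensen's inequality,
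\[
\pi_0\le\beta+\sqrt{8/(\delta t)}\le\beta+\alpha/2 .
\]
Now let $Y$ be a mixed label for $x$. Given $i$, we have $\Pr[A(x)=f(x)]=\pi_i$ and $\Pr[A(x)=Y]=\pi_{i-1}$. Averaging over $i$,
\[
\tfrac12\big(\Pr[A(x)=f(x)]-\E\,Q(A(x)\mid x)\big)=\Pr[A(x)=f(x)]-\Pr[A(x)=Y]=\frac{\pi_t-\pi_0}t\ge\frac\lambda2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:labels}}

Let $\Phi_n=\E_x\ln(1/Q_n(f(x)\mid x))$, so that $\Phi_n\ge0$ and $\Phi_0=\ln M$. The update rule gives
\begin{align*}
\Phi_{n+1}-\Phi_n&=\E_x\ln\big(1+\lambda Q_n(A_n(x)\mid x)\big)-\ln(1+\lambda)\Pr_x[A_n(x)=f(x)]\\
&\le-\lambda\Big(\Pr_x[A_n(x)=f(x)]-\E_xQ_n(A_n(x)\mid x)\Big)+\lambda^2/2 .
\end{align*}
By Lemma~\ref{lem:edge}, the potential falls by at least $\lambda^2/2$ in conditional expectation as long as the error is at least $\delta/4$. The expected number of rounds before the error first falls below $\delta/4$ is therefore at most $2\lambda^{-2}\ln M\le T/6$. So with probability at least $5/6$, some $Q_n$ has error below $\delta/4$.

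If $h_n(x)\ne f(x)$ then $Q_n(f(x)\mid x)\le1/2$. Hence the corresponding $h_n$ has error at most $\delta/2$. By Hoeffding's inequality, with probability at least $5/6$ Step 3 estimates the error of every $h_n$ to within $\delta/4$. When both events occur, the output is $\delta$-strong. \qed

\section{Conclusion}

A weak predictor of $f(x_1)+\dots+f(x_t)$ can be converted, efficiently and without any value of $f$, into a short list of circuits, one of which computes $f$ on almost all inputs up to an additive constant. The number of summands and the length of the list do not depend on the range. We also determined the number of summands needed by decoders with labels over the integers, and by decoders with or without labels modulo a small prime.

\smallskip\noindent
{\bf Limitations.} Without labels and for an arbitrary range, our exponent of $1/\alpha$ in the number of summands is $4+\gamma$, while the lower bound is $2$. We do not close this gap in general. When $M=O(1/\alpha)$, Theorem~\ref{thm:mod} with a prime $q=\Theta(1/\alpha)$ closes it up to a factor $\log(1/\alpha)$. Our list sizes are polynomial but not optimized. We do not treat composite moduli or approximate prediction of real-valued sums.

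\begin{thebibliography}{99}\small

\bibitem{ABPSS} P.~Amireddy, A.~R. Behera, M.~Paraashar, S.~Srinivasan, and M.~Sudan. Local correction of linear functions over the Boolean cube. In \emph{Proc. STOC}, 2024. arXiv:2403.20305.

\bibitem{Erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{FS} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.

\bibitem{GK} E.~Goldenberg and Karthik C.~S. Hardness amplification of optimization problems. In \emph{Proc. ITCS}, 2020.

\bibitem{GL} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{Proc. STOC}, 1989.

\bibitem{GRS} O.~Goldreich, R.~Rubinfeld, and M.~Sudan. Learning polynomials with queries: the highly noisy case. \emph{SIAM J. Discrete Math.}, 13(4), 2000.

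\bibitem{Halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8, 1977.

\bibitem{HS} S.~Hirahara and N.~Shimizu. Hardness self-amplification: simplified, optimized, and unified. In \emph{Proc. STOC}, 2023. ECCC TR23-026.

\bibitem{Imp} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{Proc. FOCS}, 1995.

\bibitem{IJK} R.~Impagliazzo, R.~Jaiswal, and V.~Kabanets. Approximate list-decoding of direct product codes and uniform hardness amplification. \emph{SIAM J. Comput.}, 39(2), 2009.

\bibitem{IJKW} R.~Impagliazzo, R.~Jaiswal, V.~Kabanets, and A.~Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. \emph{SIAM J. Comput.}, 39(4), 2010.

\bibitem{Jer} F.~G. Jeronimo. Fast decoding of explicit almost optimal $\eps$-balanced $q$-ary codes and fast approximation of expanding $k$-CSPs. In \emph{Proc. RANDOM}, 2023.

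\bibitem{KS} A.~R. Klivans and R.~A. Servedio. Boosting and hard-core set construction. \emph{Machine Learning}, 51(3), 2003.

\bibitem{Levin} L.~A. Levin. One way functions and pseudorandom generators. \emph{Combinatorica}, 7(4), 1987.

\bibitem{LV} Y.~Li and P.~N. Vasudevan. Hardness amplification for real-valued functions. In \emph{Proc. CCC}, LIPIcs 339, pages 2:1--2:25, 2025. ECCC TR25-087.

\bibitem{MS} Y.~Makhija and R.~Saket. Weak to strong learning from aggregate labels. arXiv preprint, November 2024.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SY} N.~Shimizu and K.~Yasunaga. Hardness amplification beyond Boolean functions. ECCC TR26-038, 2026.

\bibitem{Trevisan} L.~Trevisan. List-decoding using the XOR lemma. In \emph{Proc. FOCS}, 2003.

\bibitem{VZ} S.~Vadhan and C.~J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In \emph{Proc. STOC}, 2012.

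\bibitem{Yao} A.~C. Yao. Theory and applications of trapdoor functions. In \emph{Proc. FOCS}, 1982.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:LO}}\label{app:LO}

In the modular setting, Fourier inversion and H\"older's inequality give
\[
\Pr[\langle a,\omega\rangle=c]\le\frac1q\sum_{\theta\in\Z_q}\ \prod_{j:\,a_j\ne0}|\cos(\pi\theta a_j/q)|\le\frac1q\sum_{\theta\in\Z_q}|\cos(\pi\theta/q)|^N ,
\]
since multiplication by a non-zero $a_j$ permutes $\Z_q$. On $[0,1/2]$ the function $\cos(\pi u)$ is decreasing and at most $\exp(-\pi^2u^2/2)$. The right side is therefore at most
\[
\frac1q+2\int_0^{1/2}\cos^N(\pi u)\,du\le\frac1q+\sqrt{\frac2{\pi N}}\le\frac1q+\frac1{\sqrt N} .
\]
For the integer setting, reduce modulo a prime $q>\max_j|a_j|$ and let $q\to\infty$. \qed

\section{Numerical precision}\label{app:prec}

Irrational numbers occur only in $\A_0$. Before running it, replace $F$ by a function $\tilde F$ with $|\tilde F|\le1$ and $|\tilde F-F|\le\rho/2$, whose real and imaginary parts are dyadic rationals of $O(\log(1/\rho))$ bits. Lemma~\ref{lem:phase} applies to $\tilde F$ with $\rho/2$ in place of $\rho$, and $\Psi(x)$ can now be computed exactly. Computing $\psi(x)$ to within $1/t$ at most doubles the mean squared error and adds $2/t^2$ to it. Both changes are absorbed in $K_0$. The threshold $\eps$ of Section~\ref{sec:uniform} may be rounded down to a power of two, which is absorbed in $K_1$.

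\end{document}
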